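# A Short Convergence Proof for a Subspace Trust Region Method on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Wang, Wen and Yuan for their limited memory subspace trust region method. As in that theorem, the objective is convex, bounded below and twice continuously differentiable, with bounded Hessian on a level set. One induction shows that the trust region radius is always at least a fixed multiple of the current gradient norm. It follows that all inner loops are finite and that the squared gradient norms are summable, which is stronger than the original conclusion.

**Keywords:** subspace method, trust region radius, limited memory BFGS, global convergence

## 1 Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

For large $n$, Wang, Wen and Yuan [1] proposed taking trust region steps in the subspace spanned by the gradient $g_k=\nabla f(x_k)$ and the vectors stored by the limited memory BFGS method [2]. Their Theorem 3.1 assumes that $f$ is convex, bounded below and twice continuously differentiable, with bounded Hessian on a level set. It states that $g_k\to0$, and that the inner loops are finite when the stopping tolerance is positive.

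The proof in [1] has four stages. It quotes Powell's estimate of the model decrease [3], bounds the model matrices through their traces, and obtains $\liminf\|g_k\|=0$ by contradiction. It then refers to [4; 5] for the further argument that gives the full limit. Recent general analyses [6; 7] bound the radius below in terms of $\min_{j\le k}\|g_j\|$. This controls only the smallest gradient so far, and [6] still uses the classical second argument to reach the limit.

A shorter route is known for algorithms that define the radius as a multiple of $\|g_k\|$, as in Fan and Yuan [8]. The work closest to ours is that of Curtis, Lubberts and Robinson [9]. With such a radius they obtain a decrease proportional to $\|g_k\|^2$ at each successful step, and convergence follows by summation; see also [10, Corollary 3.3]. They point out that the obstacle for traditional radius rules is that $\|g_{k+1}\|$ may become too large relative to the radius. The algorithm of [1] does not scale its radius by the gradient, so these results do not cover it.

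We show that this obstacle does not arise. Under the hypotheses of [1], the unmodified algorithm satisfies

$$\Delta_k\ge\kappa\|g_k\|\quad\text{for all }k, \tag{1.2}$$

where $\Delta_k$ is the radius and $\kappa>0$ is a constant. The reason is that a radius which is small relative to the gradient is enlarged by a fixed factor, while so short a step hardly changes the gradient. We have not found (1.2) in the literature for a radius rule of this kind.

With (1.2) as the induction hypothesis, both the contradiction argument and the passage from the lower limit to the limit disappear. Powell's estimate is replaced by evaluating the model at one point, and only one entry of the model matrix has to be bounded.

The other ingredients are familiar. Testing the model along the steepest descent direction goes back to [3]. Our estimate of the BFGS update is a one-direction form of the trace argument in [11; 2; 1]. The mean value argument in part (c) below is the one used for Wolfe line searches [12, Chapter 3], and the final summation is as in [9].

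Throughout, $\|\cdot\|$ is the Euclidean norm, $e_1$ is the first coordinate vector, and

$$s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k.$$

## 2 The Algorithm

We recall the method of [1]. Fix a memory length $m\ge1$ and put $p=2m+1$. At iteration $k$ the pairs $(s_i,y_i)$ with $\max(0,k-m)\le i<k$ are stored. The matrix $A_k$ has first column $u_k=-g_k/\|g_k\|$, followed by the stored vectors $s_i/\|s_i\|$ and $y_i/\|y_i\|$. It has at most $p$ columns, so

$$\|A_kz\|\le\sqrt p\,\|z\|. \tag{2.1}$$

The BFGS update of a symmetric matrix $B$ by a pair $(s,y)$ is

$$B^+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}. \tag{2.2}$$

Let $\gamma_0>0$ be given, and let $\gamma_k=s_{k-1}^Ty_{k-1}/\|s_{k-1}\|^2$ for $k\ge1$. Two constructions of the model matrix $\bar B_k$ are offered in [1].

- **(I)** Update $\gamma_kI$ successively by the stored pairs $(s_i,y_i)$ to obtain $B_k$, and set $\bar B_k=A_k^TB_kA_k$.
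- **(II)** Obtain $\bar B_k$ by updating $\gamma_kI$ successively by the pairs $(\bar s_i,\bar y_i)$. Here $\bar y_i=A_k^Ty_i$, and $\bar s_i$ is $\|s_i\|$ times the coordinate vector for which $A_k\bar s_i=s_i$.

In [1] these matrices are evaluated by the compact formula of [13], which equals the result of the updates (2.2) when the initial matrix is positive definite and every pair has $s^Ty>0$. A convex function may give $y_i=0$, and then the formulas of [1] are undefined. To include this case, we take $y_i/\|y_i\|$ to be zero and omit any fraction whose denominator vanishes.

A *trial with radius* $\Delta$ computes a solution $z$ of

$$\min_{\|z\|\le\Delta}\ \phi_k(z)=g_k^TA_kz+\tfrac12z^T\bar B_kz \tag{2.3}$$

and the ratio

$$\rho=\frac{f(x_k)-f(x_k+A_kz)}{-\phi_k(z)}.$$

We write $\Delta_k$ for the radius at the start of iteration $k$, and $\Delta$ for the working radius within it.

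**Algorithm 2.1** (Wang, Wen and Yuan [1])

**Step 0:** Choose $x_0$, $\Delta_0>0$, $\gamma_0>0$, $\varepsilon\ge0$, $0<\tau_1<\tau_2<\tau_4<1$, $0<\tau_3<1$ and $c_1>c_3\ge c_4>1$. Set $k=0$.

**Step 1:** Stop if $\|g_k\|\le\varepsilon$. Otherwise form $A_k$ and $\bar B_k$, and set $\Delta=\Delta_k$.

**Step 2:** Make a trial with radius $\Delta$, obtaining $z$ and $\rho$.

**Step 3:** If $\rho<\tau_1$, replace $\Delta$ by $\Delta/c_1$ and return to Step 2.

**Step 4:** If $\rho>\tau_4$, replace $\Delta$ by $c_4\Delta$ and make one more trial, whose result replaces $(z,\rho)$ if its ratio is at least $\tau_2$. In all cases, then set $z_k=z$, $x_{k+1}=x_k+A_kz_k$ and

$$\Delta_{k+1}=\begin{cases}\Delta/c_3,&\rho<\tau_2,\\ c_4\Delta,&\rho>\tau_3\text{ and }\|z\|=\Delta,\\ \Delta,&\text{otherwise.}\end{cases} \tag{2.4}$$

**Step 5:** Increase $k$ by one and return to Step 1.

We have corrected two evident misprints in [1]: $\gamma_k$ uses the latest available pair, and Step 5 returns to the stopping test. Both orderings of $\tau_2$ and $\tau_3$ occur in [1], and we allow both. If two cases of (2.4) apply, either may be used.

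## 3 Convergence

**Theorem 3.1.** *Let $f:R^n\to R$ be convex, bounded below and twice continuously differentiable, and suppose that $\|\nabla^2f(x)\|\le M$ on the level set $\{x:f(x)\le f(x_1)\}$. Apply Algorithm 2.1 with construction (I) or (II). Then every loop between Steps 2 and 3 is finite, and there is a constant $\kappa>0$ such that each iteration $k$ that does not stop in Step 1 satisfies*

$$\Delta_k\ge\kappa\|g_k\|,\qquad f(x_k)-f(x_{k+1})\ge\tfrac12\tau_1\kappa\|g_k\|^2. \tag{3.1}$$

*Consequently $\sum_k\|g_k\|^2<\infty$. If $\varepsilon=0$, then either some $g_k$ vanishes or $\lim_{k\to\infty}g_k=0$. If $\varepsilon>0$, the algorithm stops after at most $2(f(x_0)-\inf f)/(\tau_1\kappa\varepsilon^2)$ iterations.*

**Proof.** Since $x_0$ lies outside the level set, we first enlarge $M$ so that it also bounds $\|\nabla^2f\|$ on the compact ball $\|x-x_0\|\le c_4\Delta_0$, and so that $M\ge\gamma_0$. This ball contains every trial point of iteration 0. Choose $\kappa>0$ so small that

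$$\kappa\|g_0\|\le\Delta_0,\qquad 2pM(c_1c_4)^2\kappa\le1-\tau_4,\qquad c_3\sqrt p\,M\kappa\le1-1/c_4. \tag{3.2}$$

We argue by induction. Suppose that $f(x_0)\ge\dots\ge f(x_k)$, that $\Delta_k\ge\kappa\|g_k\|$, and that $\|g_k\|>\varepsilon$. The ball and the level set are convex, so for $i\le k$:

> **(H)** If $s$ is a trial step of iteration $i$, $0\le t\le1$ and $f(x_i+ts)\le f(x_i)$, then $\|\nabla^2f\|\le M$ on the segment $[x_i,x_i+ts]$.

**(a) The matrix $\bar B_k$ is positive semidefinite, and $e_1^T\bar B_ke_1\le pM$.**

For $i<k$ we have $y_i=G_is_i$, where $G_i=\int_0^1\nabla^2f(x_i+ts_i)\,dt$. By convexity and (H), $0\preceq G_i\preceq MI$. Hence $0\le\gamma_k\le M$ and $s_i^Ty_i\ge0$, and the Cauchy–Schwarz inequality gives

$$(u_k^Ty_i)^2\le(u_k^TG_iu_k)(s_i^TG_is_i)\le M\,s_i^Ty_i. \tag{3.3}$$

If $B\succeq0$, the same inequality gives $0\le v^TBv-(v^TBs)^2/(s^TBs)\le v^TBv$ for every $v$. So an update (2.2) with $s^Ty\ge0$ preserves semidefiniteness and increases $v^TBv$ by at most $(v^Ty)^2/(s^Ty)$.

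Take $v=u_k=A_ke_1$ in (I). Take $v=e_1$ in (II), where $e_1^T\bar y_i=u_k^Ty_i$ and $\bar s_i^T\bar y_i=s_i^Ty_i$. In both cases (3.3) bounds each increase by $M$. Thus $e_1^T\bar B_ke_1\le\gamma_k+mM\le pM$.

**(b) Every trial with $\Delta\ge\kappa\|g_k\|$ satisfies $-\phi_k(z)\ge\frac12\kappa\|g_k\|^2$.**

The point $\kappa\|g_k\|e_1$ is feasible in (2.3), and $pM\kappa\le1$ by (3.2). So (a) gives

$$\phi_k(z)\le\phi_k(\kappa\|g_k\|e_1)\le-\kappa\|g_k\|^2+\tfrac12pM\kappa^2\|g_k\|^2\le-\tfrac12\kappa\|g_k\|^2.$$

**(c) If such a trial has $\rho\le\tau_4$, then in fact $\Delta\ge c_1c_4\kappa\|g_k\|$.**

Put $h(t)=f(x_k+tA_kz)$. Since $\bar B_k\succeq0$ and $\rho\le\tau_4$,

$$h'(0)\le\phi_k(z)<\tau_4\phi_k(z)\le h(1)-h(0).$$

By the mean value theorem and the continuity of $h'$, some $t\in(0,1)$ satisfies $h'(t)=\tau_4\phi_k(z)<0$. Convexity then gives $h(t)\le h(0)$, so (H) applies. With (b) and (2.1) we get

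$$\tfrac12(1-\tau_4)\kappa\|g_k\|^2\le(1-\tau_4)|\phi_k(z)|\le h'(t)-h'(0)\le pM\Delta^2.$$

By the second condition in (3.2), the left side is at least $pM(c_1c_4\kappa\|g_k\|)^2$. This proves (c).

**(d) The induction step.**

By (c), a reduction in Step 3 never takes the radius below $\kappa\|g_k\|>0$. Each reduction divides it by $c_1>1$, so the loop is finite. The trial finally retained has radius at least $\kappa\|g_k\|$ and ratio at least $\tau_1$. Hence (b) gives the decrease in (3.1).

Let $\Delta$ and $\rho$ be the values on entering Step 4.

- If $\rho\le\tau_4$, then $\|z_k\|\le\Delta$ and $\Delta_{k+1}\ge\Delta/c_3$, while $\Delta\ge c_1c_4\kappa\|g_k\|$ by (c).
- If $\rho>\tau_4$, the radius becomes $c_4\Delta$ and the retained ratio is at least $\tau_2$. So $\|z_k\|\le c_4\Delta\le\Delta_{k+1}$, while $\Delta\ge\kappa\|g_k\|$.

As $c_1>c_3>1$, both cases give

$$\kappa\|g_k\|\le\Delta_{k+1}/c_4,\qquad\|z_k\|\le c_3\Delta_{k+1}. \tag{3.4}$$

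Therefore (H), (2.1) and the third condition in (3.2) yield

$$\kappa\|g_{k+1}\|\le\kappa\|g_k\|+\kappa M\sqrt p\,\|z_k\|\le\bigl(1/c_4+c_3\sqrt p\,M\kappa\bigr)\Delta_{k+1}\le\Delta_{k+1}.$$

This completes the induction.

Summing (3.1) over the completed iterations gives

$$\sum_k\|g_k\|^2\le\frac{2\,(f(x_0)-\inf f)}{\tau_1\kappa},$$

and the remaining assertions follow. $\square$

**Remark 3.2.** The argument for $k=0$ needs only the bound on the ball, so the point $x_1$ in the hypothesis exists whenever $\|g_0\|>\varepsilon$. No bound on the Hessian is assumed at later trial points, which may leave the level set.

**Remark 3.3.** As in [1], Step 4 keeps the enlarged radius even when the extra trial is discarded. The proof also works if the old radius $\Delta$ is restored. The discarded trial has radius $c_4\Delta$ and ratio below $\tau_2$, so (c) gives $\Delta\ge c_1\kappa\|g_k\|\ge c_4\kappa\|g_k\|$. Since $\|z_k\|\le\Delta\le\Delta_{k+1}$, (3.4) still holds.

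## 4 Conclusions

The convergence theorem of [1] follows, under its original hypotheses and for both model matrices, from the single invariant $\Delta_k\ge\kappa\|g_k\|$. The proof uses only elementary calculus and the Cauchy–Schwarz inequality. It also gives square summability of the gradients and an $O(\varepsilon^{-2})$ bound on the number of iterations. We have treated the algorithm as formally stated in [1], without the optional interpolation and repeated subspace minimization that are mentioned there but not specified.
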